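# Exact Limits of Closed-Loop Detection-Estimation in Bit-Limited Sensor Networks with Unknown Sensor Defects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ sensors takes one snapshot of a $d$-dimensional Gaussian signal. Each sensor sees the signal through an unknown random gain, plus noise; a defective sensor has gain zero. Each sensor may broadcast $b$ bits, where $1\ll b\ll d$ and $nb$ is of order $d^2$. We determine the limiting minimum mean-squared error over all protocols, with no restriction on computation. With $T$ rounds, it is the $T$-th iterate of a scalar recursion that alternates detection and estimation. With unlimited interaction, it is the first fixed point of this recursion, at all but countably many budgets, even when a much better fixed point exists. If the sensors speak once each in a fixed order, it solves a differential equation. When valid sensors are rare, these results give sharp thresholds between learning nothing and recovering the signal, and allowing sensors to speak again reduces the required number of bits by exactly a factor $e$.

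## I. Introduction

A sensor whose sensing element has failed may go on reporting noise without knowing it. A network can defend itself by closing a loop: an estimate of the signal lets each sensor assess its own validity, and the assessments improve the estimate. Zhou, Li, Kar, Huie, Poor and Cui [1] proposed such a loop, the mixed detection-estimation (MDE) algorithm. They compared it with naive averaging and with an ideal estimator that knows the defects. Their comparison raises three questions. Is the loop necessary? What is each pass through it worth? When it stalls short of the ideal estimator, could any other scheme do better?

Three lines of work bear on these questions. The first designs distributed algorithms for joint fault classification and estimation [1]–[3]. It does not prove converses for communication-limited schemes. The second studies estimation under communication constraints, including the Gaussian CEO problem [4] and interactive protocols [5], [6]. Barnes and Özgür [7] found the sharp constant relating Fisher information to communication for a Gaussian mean. In our model that constant describes the ideal network, and it is insensitive to the number of rounds. Gains from interaction [8] and communication barriers in latent-variable models [9] have been established at the level of rates. The third line studies approximate message passing (AMP), whose error follows a scalar recursion [10], [11] and has a threshold at $1/e$ in sparse planted problems [12], [13]. AMP is optimal among first-order methods [14] and low-degree polynomials [15], [16]. Those results restrict the form of the computation.

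This paper answers the three questions exactly for long signals and sensors with few bits. In this regime a sensor cannot diagnose itself from its own observation, and it cannot upload that observation. We show that a quantized, soft-decision MDE loop is optimal among all protocols, round by round. We also show that no amount of interaction gets past the point where the loop stalls.

The main work is the converse. We prove that the Fisher information of a sensor's bits is limited by how well the sensor could detect its own gain using the network's current estimate. Conversely, the quality of that estimate is limited by the Fisher information. Together, these inequalities exclude an interval of information levels. A stopping argument then shows that a protocol, which proceeds one bit at a time, cannot cross that interval.

Section II gives the model and two benchmarks. Section III describes the algorithm, and Section IV states the results. Section V proves the two inequalities, which Sections VI and VII use to prove the main theorems. Section VIII treats high SNR and rare valid sensors, and Section IX concludes.

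## II. Network Model

Sensor $i\in[n]=\{1,\dots,n\}$ observes
$$y_i=h_i\theta+w_i\in\mathbb R^d. \tag{1}$$
Here $\theta\sim\mu_0=\mathcal N(0,(S/d)I)$, $w_i\sim\gamma=\mathcal N(0,I)$ and $h_i\sim\nu$, all independently. The signal-to-noise ratio (SNR) $S>0$ is fixed. The gain law $\nu$ is any fixed law on $[-1,1]$ with nonzero mean. The defect model of [1] is $\nu=\mathrm{Bernoulli}(p)$, and other choices allow attenuated or sign-reversed sensors.

A *protocol* is a finite binary tree. Each internal node names a sensor, which broadcasts one bit computed from its observation. No sensor speaks more than $b$ times on any path. The estimate is any function of the leaf reached, so all sensors agree on it. Shared and private randomness are allowed. In lower bounds we fix this randomness and consider deterministic protocols. The lower bounds also cover multi-hop networks with a fixed schedule in which each node transmits at most $b$ bits.

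We consider two subclasses. In a *$T$-round protocol*, each sensor sends in each round a self-delimiting message, possibly empty, that depends on its observation and the earlier rounds. In a *serial protocol*, sensors $1,\dots,n$ send one message each, in that order, and each hears its predecessors. Let $\mathrm{MSE}_T$, $\mathrm{MSE}_{\rm ser}$ and $\mathrm{MSE}_\infty$ be the infima of $E|\hat\theta-\theta|^2$ over $T$-round, serial and all protocols.

Put $B=b\ln2$. Limits are taken as $d\to\infty$ with
$$b\to\infty,\qquad b/d\to0,\qquad 2nB/d^2\to\lambda\in(0,\infty). \tag{2}$$
Thus $d\ll n\ll d^2$. Without the bit constraint, the rescaled sample mean would have vanishing error.

The answers involve the scalar channel $x=sh+\sqrt s\,N$, with $h\sim\nu$ and $N\sim\mathcal N(0,1)$. Its posterior mean, and the second moment of that mean, are
$$f_s(x)=\frac{\int h\,e^{hx-h^2s/2}\,\nu(dh)}{\int e^{hx-h^2s/2}\,\nu(dh)},\qquad q(s)=Ef_s(x)^2. \tag{3}$$
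The function $q$ is nondecreasing and $1$-Lipschitz, since $q'(s)=E[\operatorname{Var}(h|x)^2]$ by (8) below. Also $q(0)=(Eh)^2>0$ and $q(\infty)=Eh^2$.

For Bernoulli gains, the analogues of the benchmarks in [1] are
$$D_{\rm Naive}=(1/S+\lambda p^2)^{-1},\qquad D_{\rm Ideal}=(1/S+\lambda p)^{-1}. \tag{4}$$
The first is the error of averaging compressed observations. The second is the optimal error of $pn$ sensors known to be valid. Both are special cases of the results below.

## III. Quantized MDE Algorithm

Define $D_0=S$ and
$$\frac1{D_t}=\frac1S+\lambda\,q(S-D_{t-1}),\qquad s_t=S-D_t. \tag{5}$$
Fix $T$ and let $\alpha=\sqrt{2B/d}$. In the basic version all sensors are active in each round, and the active fraction is $\kappa=1$.

**Step 1. Initialization.** Set $\hat\theta_0=0$. Sensor $i$ has its own public codebook of $2^{b-T\lceil\sqrt b\rceil}$ independent $\mathcal N(0,I)$ vectors. It selects the codeword $c_i$ having the largest inner product with $y_i$, and broadcasts its index when it is first active.

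**Step 2. Detection in round $t$.** Each active sensor broadcasts $\hat h_i(t)\in[-1,1]$, which is $f_{s_{t-1}}(\langle y_i,\hat\theta_{t-1}\rangle)$ rounded uniformly to $\lceil\sqrt b\rceil$ bits. For inactive sensors, $\hat h_i(t)=0$.

**Step 3. Fusion.** With a fresh public vector $\omega_t\sim\mathcal N(0,I)$, everyone computes
$$z_t=\frac1{n\alpha}\sum_i\hat h_i(t)c_i-\kappa\big(Eh^2-q(s_{t-1})\big)\hat\theta_{t-1}+d^{-3/4}\omega_t. \tag{6}$$

**Step 4. Estimation.** Set $\hat\theta_t=\lambda D_tz_t$.

Steps 2–4 are run for $t=1,\dots,T$. The output is $\hat\theta_T$ projected onto the ball of radius $2\sqrt S$.

Each observation is compressed once, and later rounds only change its weight. The second term of (6) is the Onsager correction of AMP [10], [11]. The last term is a vanishing dither that simplifies the proof. The treatment of random quantization as Gaussian noise follows the idea of [17].

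In the *serial version*, the sensors are split into $T$ consecutive groups of nearly equal size. Only group $t$ is active in round $t$, so $\kappa=1/T$. We replace (5) by $1/D_t=1/D_{t-1}+(\lambda/T)q(S-D_{t-1})$, and Step 4 by $\hat\theta_t=\lambda D_t(z_1+\dots+z_t)$.

## IV. Main Results

**Theorem 1.** *For every fixed $T$, $\ \mathrm{MSE}_T\to D_T$, where $D_T$ is given by (5). The quantized MDE algorithm attains this limit.*

The proof is in Section VI. For Bernoulli gains, $D_1=D_{\rm Naive}$. Hence no open-loop scheme improves on naive averaging, whatever encoders and decoder it uses.

The sequence $D_t$ decreases to the largest fixed point of (5), denoted $D_\infty(\lambda)$. This is a nonincreasing function of $\lambda$. Write $D_\infty(\lambda+)$ for its right limit.

**Theorem 2.** *With unlimited interaction,*
$$D_\infty(\lambda+)\le\liminf\mathrm{MSE}_\infty\le\limsup\mathrm{MSE}_\infty\le D_\infty(\lambda).$$
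*In particular, $\mathrm{MSE}_\infty\to D_\infty(\lambda)$ at every continuity point of $D_\infty$, hence for all but countably many $\lambda$.*

The proof is in Section VII-A. The theorem covers protocols with order $d^2$ rounds and adaptively chosen speakers. When (5) has several fixed points, the better ones are unreachable even with unbounded computation.

**Theorem 3.** *For serial protocols, $\mathrm{MSE}_{\rm ser}\to D_{\rm ser}$, where $D_{\rm ser}\in(0,S)$ is the unique solution of*
$$\int_{D_{\rm ser}}^S\frac{du}{u^2\,q(S-u)}=\lambda. \tag{7}$$

The proof is in Section VII-B. A serial protocol has feedback, but no sensor can revise its report. Comparing Theorems 2 and 3 therefore measures the value of the repeated reassessment proposed in [1].

**Theorem 4.** *Let $\nu=\mathrm{Bernoulli}(p)$.*

*(i) If $p,\lambda$ are fixed and $S\to\infty$, then $D_1/D_{\rm Ideal}\to1/p$ and $D_2/D_{\rm Ideal}\to1$.*

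*(ii) Let $p\to0$, $S\to\infty$ and $pS\to0$, with $\lambda=\Lambda/(pS)^2$ for a fixed $\Lambda>0$. Then $D_{\rm Ideal}/S\to0$, whereas $D_T/S\to1$ for every fixed $T$. Moreover,*
$$\frac{D_\infty}S\to\begin{cases}1,&\Lambda<1/e,\\0,&\Lambda>1/e,\end{cases}\qquad\quad \frac{D_{\rm ser}}S\to\begin{cases}1,&\Lambda<1,\\0,&\Lambda>1.\end{cases}$$
*The first limit holds for both $D_\infty(\lambda)$ and $D_\infty(\lambda+)$.*

The proof is in Section VIII. At high SNR, one round of feedback is necessary and sufficient to match the ideal network when $p<1$. With rare valid sensors, recovery becomes possible at $d^2/(2e\,p^2S^2\ln2)$ bits in total, and serial protocols need $e$ times as many.

## V. Intermediate Results for Proofs

Let $P_u$ and $E_u$ refer to the law of one pair $(h,y)$ with $y=hu+w$. We write $P_u(A)$ for $P_u(y\in A)$. The notation $X\preceq c$ means $E(X-c)_+\to0$. This relation is preserved by finite sums and by decreasing limits in $c$. The letter $C$ denotes constants independent of $d$.

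We use three standard facts.

First, let $\Sigma_\tau$ be the posterior covariance of a vector $\theta$ with finite moments, given $\theta+\omega/\sqrt\tau$ with independent $\omega\sim\gamma$. Then [18]
$$\frac{d}{d\tau}E\operatorname{tr}\Sigma_\tau=-E\operatorname{tr}\Sigma_\tau^2. \tag{8}$$

Second, let $\mu$ be a smooth density on $\mathbb R^d$ with finite second moment, differential entropy $H(\mu)$, and Fisher information $J(\mu)=\int|\nabla\ln\mu|^2d\mu$. The Cramér–Rao and Stam inequalities [19] state that
$$J(\mu)\operatorname{tr}\operatorname{Cov}(\mu)\ge d^2,\qquad J(\mu)\,e^{2H(\mu)/d}\ge2\pi e\,d. \tag{9}$$

Third, for probability measures $P,P'$ and an event $F$,
$$\mathrm{KL}(P\|P')\ge P(F)\ln\frac1{P'(F)}-\ln2. \tag{10}$$

The next three lemmas are proved in the Appendix. Lemma 6 is in the spirit of the sampling theorem of Klartag and Regev [20].

**Lemma 5.** *If a law has density at most $e^K$ with respect to $\gamma$, its second-moment matrix $\Sigma$ satisfies $\|\Sigma\|\le(1+\sqrt{2K})^2$ and $\operatorname{tr}\Sigma^2\le8d+32K^2$.*

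**Lemma 6.** *Let $K,\rho\ge1$ and $\delta=\rho^2\sqrt{K/d}\le1/4$. Let $\gamma(A)\ge e^{-K}$, and take independent $x\sim\gamma(\cdot|A)$ and $\xi\sim\mathcal N(0,aI)$ with $a\le\rho/d$. Put $R_\xi(x)=e^{\langle x,\xi\rangle-|\xi|^2/2}$. Then*
$$E_\xi\big(E_x[R_\xi(x)-1]\big)^2\le C\delta,\qquad E_\xi\big|E_x[x(R_\xi(x)-1)]\big|^2\le C\delta(\sqrt d+K).$$

**Lemma 7.** *Fix $k$ and $R$. Let $\phi:\mathbb R^k\to\mathbb R$ satisfy $|\phi(x)|\le C(1+|x|)$ and $|\phi(x)-\phi(x')|\le C(1+|x|+|x'|)|x-x'|$. Write $\phi_u(y)=\phi(\langle y,u_1\rangle,\dots,\langle y,u_k\rangle)$. If $\mathcal I\subseteq[n]$ is deterministic and $|\mathcal I|/d\to\infty$, then*
$$\sup_{|u_1|,\dots,|u_k|\le R}\Big|\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\phi_u(y_i)-E_\theta\phi_u(y)\Big|=o_P(1).$$

### A. Records and Their Scores

The observations that lead to a node $v$ of a protocol form a product set $\prod_iA_i^v$. We call $A_i^v$ the *cell* of sensor $i$. We need a notion that also covers partial and stopped transcripts.

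A *record* of a protocol is a finite-valued random variable $G$ satisfying
$$\Pr\{G=v\mid\theta,(h_i,y_i)_{i\le n}\}=\psi_v(\theta)\prod_i\mathbf 1\{y_i\in A_i^v\} \tag{11}$$
and the following conditions.

- Each $A_i:=A_i^G$ contains the final cell of sensor $i$.
- Each $\psi_v$ is smooth with values in $(0,1]$, and $\nabla\ln\psi_v$ grows at most polynomially.
- $E|\nabla\ln\psi_G(\theta)|^2=o(d^2)$.

Values of probability zero are discarded. Outside Section VII-A we only need $\psi_v\equiv1$.

By (11), given $(G,\theta)$, the pair $(h_i,y_i)$ has law $P_\theta(\cdot|A_i)$. Define the scores and their normalized energy by
$$g_i=\nabla_\theta\ln P_\theta(A_i)=E_\theta[hw\mid A_i],\qquad Q(\mathcal I)=\frac1{2nB}\sum_{i\in\mathcal I}|g_i|^2.$$
The set $A_i$ is held fixed in the gradient.

**Lemma 8.** *For every record, $\Pr\{P_\theta(A_i)<e^{-B-x}\}\le e^{-x}$ for all $x\ge0$. Consequently $|g_i|^2/(2B)\preceq1$, uniformly in $i$.*

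*Proof.* Fix $\theta$ and all observations except $y_i$. As $y_i$ varies, at most $2^b$ leaves are reached, and their cells partition $\mathbb R^d$. The cells of probability below $e^{-B-x}$ have total probability at most $e^{-x}$. Since $A_i$ contains the final cell, the first claim follows.

Let $K_i=-\ln P_\theta(A_i)$. The law of $w$ under $P_\theta(\cdot|A_i)$ has density at most $e^{K_i}$ with respect to $\gamma$. Since $|h|\le1$, Lemma 5 gives $|g_i|\le1+\sqrt{2K_i}$. The tail bound on $K_i$ and $B\to\infty$ give the second claim. ∎

A *weak side channel* is $Z=\theta+\omega/\sqrt\tau$, where $\omega\sim\gamma$ is independent of everything else and $\tau=o(d)$ is deterministic. The value $\tau=0$ means that $Z$ is absent. We say that $G$ *leaves error $D$* if, for every weak side channel,
$$\operatorname{tr}\operatorname{Cov}(\theta\mid G,Z)\ge D-o_P(1).$$
Every estimator based on such a record has mean-squared error at least $D-o(1)$.

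### B. The Estimation Inequality

**Lemma 9.** *Suppose $Q([n])\preceq\bar q$. For every weak side channel, the posterior $\mu$ of $\theta$ given $(G,Z)$ satisfies*
$$J(\mu)/d^2\le1/S+\lambda\bar q+o_P(1).$$
*In particular, $G$ leaves error $(1/S+\lambda\bar q)^{-1}$.*

*Proof.* We have $\mu\propto\psi_Ge^U$, where
$$U(u)=-\frac{d|u|^2}{2S}-\frac\tau2|u-Z|^2+\sum_i\ln P_u(A_i).$$
Cauchy–Schwarz gives $P_u(A)\ge\gamma(A)^2e^{-|u|^2}$. By Lemma 5, the first two derivatives of $U$ therefore grow at most polynomially. Since $\mu$ has Gaussian tails, we may integrate by parts:
$$J(\mu)=E_\mu\langle\nabla U+\nabla\ln\psi_G,\nabla\ln\mu\rangle\le-E_\mu\Delta U+\big(J(\mu)\,E_\mu|\nabla\ln\psi_G|^2\big)^{1/2}. \tag{12}$$
Direct differentiation gives
$$-\Delta U(\theta)=\frac{d^2}S+\tau d+\sum_i|g_i|^2-E\Big[\sum_ih_i^2(|w_i|^2-d)\,\Big|\,G,\theta\Big].$$
The last term has $L^2$ norm at most $\sqrt{2nd}=o(d^2)$. Hence $-E_\mu\Delta U\le d^2(1/S+\lambda\bar q+o_P(1))$. Also $E_\mu|\nabla\ln\psi_G|^2=o_P(d^2)$. Solving (12) for $J(\mu)$ proves the first claim, and (9) gives the second. ∎

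### C. The Detection Inequality

The scores are evaluated at the true signal, which the network does not know. The next lemma shows that they are nevertheless limited by what it does know.

**Lemma 10.** *Suppose $G$ leaves error $D\in(0,S]$. If $\mathcal I$ is deterministic and $|\mathcal I|/n\to\kappa>0$, then*
$$Q(\mathcal I)\preceq\kappa\,q(S-D).$$

*Proof.* We hide $\theta$ among $k$ posterior samples and show that a single cell cannot tell them apart.

*1) Posterior samples.* Choose $\rho\to\infty$ so slowly that
$$\rho^2\big(B^{-1/2}+\sqrt{B/d}\big)\to0. \tag{13}$$
Apply (8) conditionally on $G$ and integrate over $[d/\rho,2d/\rho]$. For some deterministic $\tau$ in this interval, $\Sigma=\operatorname{Cov}(\theta|G,Z)$ satisfies $E\operatorname{tr}\Sigma^2\le S\rho/d\to0$. Fix this weak side channel. Such channels are a standard way to concentrate overlaps [21].

Let $m=E[\theta|G,Z]$. Since $|\theta|^2\to S$ in $L^1$, the hypothesis gives $|m|^2\le S-D+o_P(1)$.

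Fix $k$. Let $\theta^1=\theta$, and draw $\theta^2,\dots,\theta^k$ independently from the posterior given $(G,Z)$, using fresh randomness. Given $(G,Z)$, all $k$ vectors are i.i.d. For $j\ne l$, the product $\langle\theta^j,\theta^l\rangle$ has conditional mean $|m|^2$ and conditional variance $\operatorname{tr}\Sigma^2+2m^{\mathsf T}\Sigma m=o_P(1)$. Thus, with $s=\min\{|m|^2,S-D\}$,
$$\langle\theta^j,\theta^l\rangle=s+(S-s)\mathbf 1\{j=l\}+o_P(1). \tag{14}$$
Let $\bar P=k^{-1}\sum_jP_{\theta^j}$, with expectation $\bar E$, and define
$$\eta(y)=\bar E[h|y]=\frac{\sum_j\int h\,e^{h\langle y,\theta^j\rangle-h^2|\theta^j|^2/2}\nu(dh)}{\sum_j\int e^{h\langle y,\theta^j\rangle-h^2|\theta^j|^2/2}\nu(dh)}.$$

*2) One cell.* Fix $i$, write $A=A_i$, and put $M_u=E_u[hy\mathbf 1_A(y)]$. All estimates in this step are uniform in $i$. By Lemma 8, with probability tending to one,
$$|\theta|^2\le2S,\qquad P_\theta(A)\ge e^{-B-\sqrt B}. \tag{15}$$
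On this event, Cauchy–Schwarz gives $P_\theta(A)\le\gamma(A-h\theta)^{1/2}e^{4S}$ for every $h\in[-1,1]$. Hence $\gamma(A-h\theta)\ge e^{-3B}$ for large $d$.

With $\xi=h\omega/\sqrt\tau$, we have
$$P_Z(A)-P_\theta(A)=\int\!\!\int_{A-h\theta}(R_\xi(x)-1)\,\gamma(dx)\,\nu(dh),$$
$$M_Z-M_\theta=\int h\int_{A-h\theta}(x+h\theta)(R_\xi(x)-1)\,\gamma(dx)\,\nu(dh).$$
The vector $\omega$ is independent of $(G,\theta)$, so Lemma 6 applies for each $h$, with $K=3B$. By (13), $\delta\to0$ and $\delta(\sqrt d+K)=o(B)$. Integrating over $h$ gives, on the event (15),
$$E_\omega|P_Z(A)-P_\theta(A)|=o(1)P_\theta(A),\qquad E_\omega|M_Z-M_\theta|=o(\sqrt B)P_\theta(A).$$

Markov's inequality turns these into statements in probability about $(G,Z,\theta)$. Each $(G,Z,\theta^j)$ has the same law, so these statements and (15) hold for every $\theta^j$. Comparing $\theta^j$ with $\theta$ through $Z$ gives
$$P_{\theta^j}(A)=(1+o_P(1))P_\theta(A),\qquad |M_{\theta^j}-M_\theta|=o_P(\sqrt B)P_\theta(A). \tag{16}$$

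Now $|g_i-M_\theta/P_\theta(A)|\le|\theta|$ and $|g_i|=O_P(\sqrt B)$. It follows from (16) that, in norm,
$$g_i=\bar E[hy\mid A]+o_P(\sqrt B)=\bar E[\eta(y)y\mid A]+o_P(\sqrt B).$$
By Lemma 5 and (15) for each $\theta^j$,
$$\sup_{|u|=1}\bar E[\langle y,u\rangle^2\mid A]\le2B(1+o_P(1)).$$
Cauchy–Schwarz and (16) now yield
$$\frac{|g_i|^2}{2B}\le\frac1k\sum_{j=1}^kE_{\theta^j}[\eta^2\mid A_i]+o_P(1). \tag{17}$$
By Lemma 8, the error term can be taken nonnegative with mean tending to zero, uniformly in $i$.

*3) Averaging over sensors.* The function $\eta$ is bounded by one. It is $1$-Lipschitz in each of the $2k$ variables $\langle y,\theta^j\rangle$ and $|\theta^j|^2$, because its partial derivatives are covariances of variables bounded by one. Replacing each $|\theta^j|^2$ by $S$ therefore changes it uniformly by $o_P(1)$. Lemma 7 is uniform in the directions, so it applies although the $\theta^j$ depend on the data. It gives
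$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\eta(y_i)^2-E_{\theta^1}\eta^2\to0\quad\text{in }L^1.$$
Given $(G,Z,\theta^1,\dots,\theta^k)$, the law of $y_i$ is $P_{\theta^1}(\cdot|A_i)$. Taking conditional expectations, we get for $j=1$
$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}E_{\theta^j}[\eta^2\mid A_i]-E_{\theta^j}\eta^2\to0\quad\text{in }L^1.$$
By exchangeability this holds for every $j$. Together with (17),
$$Q(\mathcal I)-\kappa\bar E\eta^2\preceq0. \tag{18}$$

*4) The value of $\bar E\eta^2$.* The quantity $Eh^2-\bar E\eta^2$ is the minimum mean-squared error for $h$ given $h\theta^j+w$, where $j$ is uniform and unobserved. By rotation invariance it is a function of the Gram matrix of the $\theta^j$, and this function is continuous. By (14), at a cost $o_P(1)$, we may take $\theta^j=\sqrt s\,e_0+\sqrt{S-s}\,e_j$ with $e_0,\dots,e_k$ orthonormal.

Coordinate $0$ is then the scalar channel (3). Given $h$, coordinates $1,\dots,k$ are independent of coordinate $0$, and their $\chi^2$-divergence from pure noise is $(e^{h^2(S-s)}-1)/k$. Replacing them by noise changes the joint law by at most $\frac12\sqrt{e^S/k}$ in total variation. The squared loss is at most $4$, so
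$$\bar E\eta^2\le q(S-D)+2\sqrt{e^S/k}+o_P(1).$$
Insert this in (18) and let $k\to\infty$. ∎

## VI. Proof of Theorem 1

### A. Performance of the Algorithm

We treat both versions of the algorithm together. We show that
$$\langle\hat\theta_t,\theta\rangle\to s_t,\qquad|\hat\theta_t|^2\to s_t\quad\text{in probability}. \tag{19}$$
This gives $|\hat\theta_T-\theta|^2\to D_T$ in probability. The final projection is then inactive with probability tending to one, and it makes the loss uniformly integrable. So the mean-squared error tends to $D_T$.

*Quantization noise.* Let $e_i=y_i/|y_i|$. Selection affects only the component of a codeword along $e_i$. We may therefore write
$$c_i=(X_i-N_i)e_i+\zeta_i,\qquad N_i=\langle\zeta_i,e_i\rangle.$$
Here $X_i$ is a maximum of $2^{b-T\lceil\sqrt b\rceil}$ standard normals and $\zeta_i\sim\gamma$. These variables are independent of each other and of the data. The run depends on $\zeta_i$ only through $\zeta_i-N_ie_i$. Hence the $N_i$ are i.i.d. standard normals, independent of the data and the run.

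Put $\Xi(x)=\sum_ix_i\zeta_i$ for $x\in\mathbb R^n$. We claim that for every $\epsilon>0$, with probability tending to one,
$$\big||\Xi(x)|^2-d|x|^2\big|\le\epsilon d|x|^2,\qquad|\langle\Xi(x),\theta\rangle|\le\epsilon\sqrt d\,|x||\theta| \tag{20}$$
for all $x$ in the span of $\hat h(1),\dots,\hat h(T)$.

Consider a reference run in which $c_i$ is replaced by $X_ie_i+\zeta_i$. Apply Gram–Schmidt to its weight vectors, adding a new direction in case of dependence, to get orthonormal $o_1,\dots,o_T$. The vector $o_t$ depends on the $\zeta_i$ only through $\Xi(o_1),\dots,\Xi(o_{t-1})$. By Gaussian conditioning, as in [10], the $\Xi(o_t)$ are i.i.d. with law $\gamma$ and independent of $\theta$. So (20) fails in the reference run with probability $e^{-\Omega(d)}$.

Now condition on $\theta$, the data, and all $X_i,\zeta_i$. Given the same history, $z_t$ is Gaussian with covariance $d^{-3/2}I$ in both runs. The two means differ by $(n\alpha)^{-1}\sum_i\hat h_i(t)N_ie_i$. In the actual run, this vector has expected squared norm at most $1/(n\alpha^2)=O(1/d)$. By the chain rule, the divergence of the actual joint law from the reference joint law is $O(\sqrt d)$. Inequality (10) now proves (20) for the actual run.

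*Signal.* Let $\beta_i=(X_i-N_i)/(\alpha|y_i|)$. We have $X_i/\sqrt{2B}\to1$ in $L^2$ and $\max_i\big||y_i|/\sqrt d-1\big|=o_P(1)$. Thus $n^{-1}\sum_i(\beta_i-1)^2=o_P(1)$. Also
$$\frac1{n\alpha}\sum_i\hat h_i(t)c_i=\frac1n\sum_i\hat h_i(t)\beta_iy_i+\frac{\Xi(\hat h(t))}{n\alpha}.$$
The matrix with rows $y_i$ has norm $O_P(\sqrt n)$. In the first sum on the right, we may therefore replace $\beta_i$ by $1$ and undo the rounding, at a cost $o_P(1)$ in norm.

The claim (19) is trivial at $t=0$. Assume it at $t-1$, and put $s=s_{t-1}$. For fixed $u$, Gaussian integration by parts gives
$$E_\theta[f_s(\langle y,u\rangle)y]=E_\theta[hf_s(\langle y,u\rangle)]\,\theta+E_\theta[f_s'(\langle y,u\rangle)]\,u.$$
The two coefficients are continuous functions of $\langle u,\theta\rangle$ and $|u|^2$. When both of these equal $s$, the coefficients are $q(s)$ and $Eh^2-q(s)$, since $f_s'$ is the posterior variance. Apply Lemma 7 with $\phi(x_1,x_2)=f_s(x_1)x_2$ and with $\phi=f_s^2$. We obtain
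$$z_t=\kappa q(s)\theta+\frac{\Xi(\hat h(t))}{n\alpha}+o_P(1),\qquad\frac{|\hat h(t)|^2}n=\kappa q(s)+o_P(1).$$

Let $x=\hat h(t)$ in the basic version. In the serial version let $x=\hat h(1)+\dots+\hat h(t)$, whose summands have disjoint supports. In both cases
$$\hat\theta_t=\lambda D_t\Big(a\theta+\frac{\Xi(x)}{n\alpha}\Big)+o_P(1),\qquad\frac{|x|^2}n=a+o_P(1),$$
where $a$ satisfies $1/D_t=1/S+\lambda a$. By (20), $\Xi(x)/(n\alpha)$ is asymptotically orthogonal to $\theta$, and its squared norm tends to $a/\lambda$. Hence
$$\langle\hat\theta_t,\theta\rangle\to\lambda D_taS=s_t,\qquad|\hat\theta_t|^2\to\lambda^2D_t^2(a^2S+a/\lambda)=s_t.$$
This proves (19).

### B. The Converse

Fix any sequence of $T$-round protocols. Let $Q_t$ be the score energy of the transcript of the first $t$ rounds. Define $\bar q_t$ by $1/D_t=1/S+\lambda\bar q_t$, with $D_t$ from (5). We prove by induction that
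$$Q_t([n])\preceq\bar q_t. \tag{21}$$
At $t=0$ both sides vanish.

Assume (21). Split the sensors into $r$ nearly equal groups $\mathcal I_1,\dots,\mathcal I_r$. Let $G_l$ consist of the first $t$ rounds and the messages of group $l$ alone in round $t+1$. Messages within a round do not depend on one another, so $G_l$ is a record.

By Lemma 8, the total score energy of $G_l$ is $\preceq\bar q_t+1/r$. By Lemma 9, $G_l$ leaves error $D'=(1/D_t+\lambda/r)^{-1}$. The cells of group $l$ in $G_l$ are exactly its cells after $t+1$ rounds. Lemma 10 therefore gives
$$Q_{t+1}(\mathcal I_l)\preceq q(S-D')/r.$$
Summing over $l$ and letting $r\to\infty$ gives $Q_{t+1}([n])\preceq q(S-D_t)=\bar q_{t+1}$.

Finally, (21) and Lemma 9 show that the full transcript leaves error $D_T$. ∎

## VII. Proofs for Theorem 2 and Theorem 3

### A. Unlimited Interaction

The upper bound in Theorem 2 follows from Theorem 1 as $T\to\infty$. For the lower bound, it suffices to prove $\liminf\mathrm{MSE}_\infty\ge D$ for every $D\in(0,S)$ satisfying
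$$\frac1S+\lambda q(S-D)<\frac1D. \tag{22}$$
Indeed, $D=D_\infty(\lambda')$ satisfies (22) for every $\lambda'>\lambda$, since $q>0$.

*1) Stopping the protocol.* Fix a sequence of protocols and discard nodes of probability zero. For a node $v$, put
$$L_v(\theta)=\prod_iP_\theta(A_i^v),\qquad p_v=\int L_v\,d\mu_0,\qquad\imath_v(\theta)=\ln\frac{L_v(\theta)}{p_v}.$$
Every path has at most $\bar n=nb+1=O(d^2)$ nodes, so $\sum_vp_v\le\bar n$. Let $\ell=\frac d2\ln(S/D)$.

Introduce a monitor who knows $\theta$. At each visited node $v$, including the root and the leaf, the monitor stops the run with probability
$$\sigma_v=\big(1+e^{-(\imath_v(\theta)-\ell)/\sqrt d}\big)^{-1}.$$
Let $V$ be the last node visited, let $\chi$ indicate whether the monitor stopped the run, and put $G=(V,\chi)$.

We check that $G$ is a record. Equation (11) holds, with $\psi$ the product of the monitor's coin probabilities along the path. If $\chi_v$ is the coin at $v$, then
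$$\nabla\ln\psi_G=d^{-1/2}\sum_{v\text{ visited}}(\chi_v-\sigma_v)\nabla\imath_v.$$
This grows at most polynomially in $\theta$. Given $\theta$ and the data, the summands are martingale differences. Therefore
$$E|\nabla\ln\psi_G|^2\le\frac1dE\sum_{v\text{ visited}}\sigma_v|\nabla\imath_v|^2=\frac1dE\big[\chi|\nabla\imath_V|^2\big]\le n.$$
The last step uses $\nabla\imath_V=E[\sum_ih_iw_i\mid G,\theta]$. Since $n=o(d^2)$, $G$ is a record.

*2) The information at the stop.* We claim that
$$\Pr\{\chi=1,\ \imath_V<\ell-d^{3/4}\}\to0,\qquad\Pr\{\imath_V>\ell+2d^{3/4}\}\to0. \tag{23}$$
The first probability is at most $\bar ne^{-d^{1/4}}$. The same bound holds for the probability of passing a node with $\imath_v>\ell+d^{3/4}$ without stopping.

If $v$ is a child of $u$, then $\imath_v\le\imath_u+\ln(p_u/p_v)$. The probability of using an edge with $p_v<e^{-d^{3/4}}p_u$ is at most $2\bar ne^{-d^{3/4}}$. Since $\imath=0$ at the root, the second claim follows.

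*3) The stopped record leaves error $D$.* Let $Z$ be a weak side channel, and let $\jmath=\ln[p(Z|\theta)/p(Z)]$. Then $E\jmath\le\tau S/2$ and $Ee^{-\jmath}\le1$, so $\jmath=o_P(d)$.

Fix $D'<D$ and $\epsilon>0$. A ball of radius $\sqrt{D'}$ has volume at most $(2\pi eD'/d)^{d/2}$. Its intersection with $\{|\theta|^2\ge(1-\epsilon)S\}$ therefore has prior mass at most $(D'/S)^{d/2}e^{\epsilon d/2}$.

On the event $\{\imath_V\le\ell+\epsilon d,\ \jmath\le\epsilon d\}$, the joint law of $(V,\chi,Z,\theta)$ is bounded by $e^{\ell+2\epsilon d}\,p_v\,p(z)\,dz\,\mu_0(d\theta)$. Using (23), every estimator $\hat\theta(G,Z)$ satisfies
$$\Pr\{|\hat\theta-\theta|^2\le D'\}\le2\bar n\,(D'/D)^{d/2}e^{5\epsilon d/2}+o(1). \tag{24}$$
The right side tends to zero for small $\epsilon$. Take $\hat\theta$ to be the posterior mean. Then
$$\operatorname{tr}\operatorname{Cov}(\theta|G,Z)\ge D'\Pr\{|\hat\theta-\theta|^2>D'\mid G,Z\}=D'-o_P(1).$$
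Hence $G$ leaves error $D$.

*4) The monitor almost never stops.* Lemma 10 gives $Q([n])\preceq q(S-D)$. Let $\mu$ be the posterior given $G$. By (9), and then Lemma 9 with $\tau=0$,
$$\mathrm{KL}(\mu\|\mu_0)\le\frac d2\ln\frac{SJ(\mu)}{d^2}+\frac d2\Big(\frac{E_\mu|\theta|^2}S-1\Big)\le\frac d2\ln\big(1+\lambda Sq(S-D)\big)+o_P(d).$$
By (22), this is at most $\ell-cd+o_P(d)$ for a constant $c>0$.

Now let $F=\{u:\imath_V(u)\ge\ell-d^{3/4}\}$. Markov's inequality gives $\mu_0(F)\le e^{-\ell+d^{3/4}}$. By (23), $E[\chi(1-\mu(F))]\to0$. Thus (10) gives $\mathrm{KL}(\mu\|\mu_0)\ge\ell-o_P(d)$ on the event $\{\chi=1\}$. The two bounds force $\Pr\{\chi=1\}\to0$.

With probability tending to one, the original protocol's estimate therefore equals a function of $G$. By (24), its squared error exceeds any $D'<D$ with probability tending to one. This proves Theorem 2. ∎

### B. Serial Protocols

Let $x(\cdot)$ solve $x'=q(S-1/x)$ with $x(0)=1/S$. The right side is bounded and Lipschitz on $[1/S,\infty)$. Separating variables shows that $1/x(\lambda)=D_{\rm ser}$.

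The recursion of the serial algorithm is Euler's scheme for this equation, with step $\lambda/T$. Section VI-A, followed by $T\to\infty$, gives the upper bound.

For the converse, split the sensors into $r$ consecutive, nearly equal groups $\mathcal I_l$. Let $Q$ refer to the final transcript. A sensor's cell does not change after it has spoken. Put $x_0=1/S$ and
$$x_l=x_{l-1}+\frac\lambda r\,q\Big(S-\frac1{x_{l-1}+\lambda/r}\Big).$$
We claim that $1/S+\lambda Q(\mathcal I_1\cup\dots\cup\mathcal I_l)\preceq x_l$. This is trivial for $l=0$. If it holds for $l-1$, Lemmas 8 and 9 show that the messages of the first $l$ groups leave error $(x_{l-1}+\lambda/r)^{-1}$. Lemma 10, applied to $\mathcal I_l$, then gives the claim for $l$.

By Lemma 9, the full transcript leaves error $1/x_r$. Each step of the recursion differs from an Euler step by $O(r^{-2})$. Hence $x_r\to x(\lambda)$ as $r\to\infty$, which proves Theorem 3. ∎

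## VIII. Asymptotic Analysis

We now prove Theorem 4.

In part (i), $D_1\to1/(\lambda p^2)$, so $s_1\to\infty$ and $q(s_1)\to p$. Both $D_2$ and $D_{\rm Ideal}$ therefore tend to $1/(\lambda p)$.

For part (ii), put
$$\varphi(s)=\frac{q(s)}{p^2}=E\frac L{1-p+pL},\qquad L=e^{s/2+\sqrt sN}.$$
As $p\to0$, $\varphi(s)\to e^s$ uniformly on bounded intervals. Moreover,
$$\varphi(s)\le\frac{e^s}{1-p},\qquad\frac1{\varphi(s)}\le2(e^{-s/2}+p). \tag{25}$$
The second bound follows by restricting the expectation to $N\ge0$.

*Ideal network and fixed $T$.* We have $D_{\rm Ideal}/S=(1+\Lambda/(pS))^{-1}\to0$. Recursion (5) gives $s_t\le\Lambda\varphi(s_{t-1})$. By (25), $s_T$ stays bounded, so $D_T/S\to1$.

*Unlimited interaction.* The number $S-D_\infty$ is the smallest solution of
$$\Phi(s):=\frac s{(1-s/S)\varphi(s)}=\Lambda.$$
On bounded intervals, $\Phi(s)\to se^{-s}$ uniformly. This limit has maximum $1/e$, attained at $s=1$. If $\Lambda<1/e$, the smallest solution is eventually below $1$. This remains true for slightly larger $\Lambda$, so both $D_\infty(\lambda)/S$ and $D_\infty(\lambda+)/S$ tend to $1$.

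For $s\le(1-\epsilon)S$, (25) gives $\Phi(s)\le2(se^{-s/2}+pS)/\epsilon$. Combined with the local convergence, this shows that the supremum of $\Phi$ on $[0,(1-\epsilon)S]$ tends to $1/e$. If $\Lambda>1/e$, then eventually $D_\infty(\lambda+)\le D_\infty(\lambda)\le\epsilon S$.

*Serial protocols.* Equation (7) becomes
$$\int_0^{S-D_{\rm ser}}\frac{ds}{(1-s/S)^2\varphi(s)}=\Lambda.$$
For fixed $a$, the integral over $[0,a]$ tends to $1-e^{-a}$. By (25), the integral over $[a,(1-\epsilon)S]$ is at most $2(2e^{-a/2}+pS)/\epsilon^2$. Thus $S-D_{\rm ser}$ stays bounded if $\Lambda<1$, and eventually exceeds $(1-\epsilon)S$ if $\Lambda>1$. ∎

The same estimates give $\Phi((1-\epsilon)S)\to0$, while $\Phi(s)\to\infty$ as $s\uparrow S$. For every $\Lambda>0$, recursion (5) therefore has a fixed point with error $o(S)$. Below $1/e$, Theorem 2 shows that no protocol reaches it.

## IX. Conclusions

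For bit-limited sensors with unknown defects, the detection-estimation loop describes the limit of all protocols. Its iterates give the optimal error for each number of rounds. Its first fixed point gives the optimal error under unlimited interaction, and a continuous version gives the optimum for serial protocols.

The results assume a Gaussian signal and $1\ll b\ll d$. The matching algorithm uses a broadcast medium, or a fusion center with a free downlink. We have not determined the optimal error for fixed $b$ or for $b$ proportional to $d$, nor the fully interactive error exactly at a jump of $D_\infty$.

## Appendix: Proofs of the Lemmas Used in Section V

**Proof of Lemma 5.** Let $a_1,\dots,a_d$ be the eigenvalues of $\Sigma$. The divergence of the law from $\gamma$ is at most $K$. Among laws with second-moment matrix $\Sigma$, the Gaussian $\mathcal N(0,\Sigma)$ has the largest entropy. Hence
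$$2K\ge\sum_j(a_j-1-\ln a_j)\ge\sum_j(\sqrt{a_j}-1)^2,$$
using $\ln a\le2(\sqrt a-1)$. This bounds the largest eigenvalue. The trace bound follows from $a^2\le8+8(\sqrt a-1)^4$. ∎

**Proof of Lemma 6.** Let
$$\Gamma_a(x)=(1+a)^{-d/2}\exp\frac{a|x|^2}{2(1+a)},$$
and let $x'$ be an independent copy of $x$. Gaussian integration gives
$$\mathcal K(x,x'):=E_\xi\big[(R_\xi(x)-1)(R_\xi(x')-1)\big]=\Gamma_{2a}\Big(\frac{x+x'}{\sqrt2}\Big)-\Gamma_a(x)-\Gamma_a(x')+1.$$
The two quantities to be bounded are $E\mathcal K$ and $E[\langle x,x'\rangle\mathcal K]$. Lemma 5 gives $E\langle x,x'\rangle^2=\operatorname{tr}\Sigma^2\le C(d+K^2)$. It therefore suffices to show $\|\mathcal K\|_{L^2}\le C\delta$.

Let $u$ be any of $x$, $x'$ and $(x+x')/\sqrt2$. Its law has density at most $e^{2K}$ with respect to $\gamma$. Put $W=\big||u|^2-d\big|$. Under $\gamma$, the chi-square moment generating function gives $Ee^{tW}\le2e^{2dt^2}$ for $0\le t\le1/4$. Under the actual law, with $t=\sqrt{K/d}$, we get $Ee^{tW}\le2e^{4K}$. Jensen's inequality then gives $Ee^{W/\sqrt{Kd}}\le2e^4$.

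Let $X=W/\sqrt{Kd}+2$. For $a'\le2\rho/d$,
$$|\ln\Gamma_{a'}(u)|\le\frac{a'W}2+\frac{d\,a'^2}2\le\delta X.$$
Since $\delta\le1/4$, we have $|\Gamma_{a'}(u)-1|\le\delta Xe^{X/4}$. This has $L^2$ norm at most $C\delta$. Applying the bound to the three terms of $\mathcal K$ finishes the proof. ∎

**Proof of Lemma 7.** Condition on $\theta$ with $|\theta|^2\le2S$. For fixed $u$, the summands are i.i.d. with bounded sub-Gaussian norm. A deviation larger than $\epsilon$ thus has probability at most $2e^{-c\epsilon^2|\mathcal I|}$. Take an $\epsilon$-net of the ball for each $u_j$. The product net has at most $(1+2R/\epsilon)^{kd}$ points, so a union bound applies because $|\mathcal I|/d\to\infty$.

With probability tending to one, $\|\sum_{i\in\mathcal I}y_iy_i^{\mathsf T}\|\le C|\mathcal I|$. On this event, Cauchy–Schwarz shows that the empirical average is Lipschitz in $u$ with a bounded constant. The same holds for its expectation. The supremum is therefore at most $C\epsilon$ with probability tending to one. ∎
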